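# The two largest item sizes and the integrality gap of divisible cutting and skiving stock instances

Claude

*Autonomous unpublished manuscript*

### Why the worst case is $1+\Theta(1/k^2)$ for items of size at most $1/k$

**Abstract** We study the additive integrality gap of the cutting stock problem (CSP) and the skiving stock problem (SSP) in the divisible case, where the bin size is 1 and all item sizes are unit fractions. Earlier work bounds this gap by absolute constants. We ask how it depends on the item sizes. For both problems, we show that the gap is smaller than $1+C\,l_1l_2$, where $l_1,l_2\le 1/2$ are the two largest distinct sizes. The constant $C$ is absolute, and we do not evaluate it. The bound holds for any number of items and bins, and its order is best possible. In particular, the worst-case gap of divisible instances with items of size at most $1/k$ is $1+\Theta(1/k^2)$.

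**Keywords** Cutting stock problem · Skiving stock problem · Additive integrality gap · Divisible case · Unit fractions

**Mathematics Subject Classification** 90C10 · 90C27 · 11D68

## 1 General introduction

An instance $E=(m,l,L,b)$ consists of a bin size $L$ and $m$ item types with sizes $l_1>\dots>l_m$ and quantities $b_1,\dots,b_m$. It gives rise to two optimization problems:

- *Cutting stock problem (CSP)*: Distribute all items among as few bins as possible, with every load at most $L$.
- *Skiving stock problem (SSP)*: Form as many bins as possible from the items, with every load at least $L$.

The standard pattern-based models are due to Gilmore and Gomory (1961) and Zak (2003). The *gap* $\Delta^{CSP}(E)$ or $\Delta^{SSP}(E)$ is the absolute difference between the optimal values of the model and of its LP relaxation. The gap of a class of instances is the supremum over that class.

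According to recent preprints, the gap of general CSP instances is unbounded (OpenAI 2026; Doron-Arad 2026). This adds to the interest of classes with a provably strong LP bound. A classical one is the *divisible case* $\mathcal{DC}$, in which every $l_i$ divides $L$. Martinovic (2022) treats both problems on $\mathcal{DC}$ together, by separating large items from small ones.

That separation suggests a question which does not seem to have been raised. The worst known instances contain very large items, of sizes $L/2$ and $L/3$, or $L/3$ and $L/4$. *How large can the gap be when such items are absent?* We answer this question up to a constant factor in the excess of the gap over 1.

## 2 The gap of the divisible case: preliminaries and earlier work

We normalize $L=1$ and regard $E\in\mathcal{DC}$ as a finite multiset of items $a=1/q$. Subsets respect multiplicities. We write $s(A)$ for the total size of $A\subseteq E$ and $\Sigma(A):=\{s(S):S\subseteq A\}$. Both LP relaxations have the optimal value $s(E)=l^\top b$ (Martinovic 2022, Lemma 1).

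The following results are known.

- Both gaps are smaller than 2 on $\mathcal{DC}$ (Marcotte 1983; Martinovic and Scheithauer 2016). Martinovic (2022) gives the bound $4/3$ for both problems.
- In number theory, the CSP version is known as a problem of Erdős, Graham and Spencer. Unit fractions with sum below $n-\delta$ fit into $n$ bins for $\delta=1/2$ (Sándor 1997), $\delta=1/3$ (Chen 2006) and $\delta=2/7$ (Fang and Chen 2008). A sum of at least $n+9/31$ suffices to cover $n$ bins (Zhang and Yuan 2013). Hence $\Delta^{CSP}(\mathcal{DC})\le 9/7$ and $\Delta^{SSP}(\mathcal{DC})\le 40/31$.
- The best lower bounds are $137/132$ for the CSP and $22/21$ for the SSP, see Guo (2008) and Martinovic (2022, Sect. 2).
- If $s(E)>n$ and $n$ is large, one bin can be packed with waste at most $\exp(-c\sqrt{n\ln n})$ (Korsky 2026). Together with greedy filling of the last bins, this yields a CSP gap of $1+O((\ln k)^2/k)$ for items of size at most $1/k$. We know of no better size-dependent bound.

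**Definition 1** For integers $2\le p\le k$, let $\mathcal{DC}(p,k)$ consist of the divisible instances in which every item has size at most $1/p$ and all items larger than $1/k$ have the same size. We put $\lambda:=1/(pk)$.

This class is closed under deleting items and under adding unit fractions of size at most $1/k$. Any two distinct denominators of $E\in\mathcal{DC}(p,k)$ satisfy $qq'\ge1/\lambda$.

**Theorem 1** *There is an absolute constant $C$ such that, for all $2\le p\le k$ and for $\Delta\in\{\Delta^{CSP},\Delta^{SSP}\}$:*

1. *every $E\in\mathcal{DC}(p,k)$ satisfies $\Delta(E)<1+C/(pk)$;*
2. *some $E\in\mathcal{DC}(p,k)$ satisfies $\Delta(E)>1+1/(14pk)$.*

Taking $p=1/l_1$ and $k=1/l_2$ gives the bound $1+C\,l_1l_2$. Taking $p=k$ shows that the optimal $\delta$ in the Erdős–Graham–Spencer problem, restricted to denominators at least $k$, is $\Theta(1/k^2)$. The same holds for its covering version. Our constant $C$ is large, so Theorem 1 does not improve $9/7$ and $40/31$ on the whole of $\mathcal{DC}$.

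One notion lets us handle both problems at once.

**Definition 2** An instance $E$ is *$\varepsilon$-tight* if $\Sigma(E)$ meets both $[1-\varepsilon,1]$ and $[1,1+\varepsilon]$.

If $E$ is not $\varepsilon$-tight, then no subset of $E$ is. Moreover $1\notin\Sigma(E)$, so the items of any one size have total size less than 1. We use these facts throughout.

The proof of Theorem 1 has three parts.

- We show that, in an instance that is not tight, most denominators divide one of a few consecutive integers. We also bound the total size belonging to one such integer ($\to$ Sect. 3).
- We deduce that a total size of about 2 forces $O(\lambda)$-tightness, and that a large total size $n$ forces $\lambda/n^2$-tightness ($\to$ Sect. 4).
- We sum these errors over all bins and give matching instances ($\to$ Sect. 5).

Several tools have well-known origins. Growing a set of subset sums by means of the subadditive function $a\mapsto|(X+a)\setminus X|$ goes back to Erdős and Heilbronn (1964). Large Fourier coefficients of unit fraction sums are linked to divisibility by Croot (2003) and Korsky (2026). Lemma 1 is a form of the classical truncation inequality for characteristic functions. Lemma 3 is a variant of results on dense subset sums (Galil and Margalit 1991; Lev 1998), proved here in the form we need.

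## 3 Reduction strategies

**Definition 3** An item $1/q$ is *$(\theta,R)$-resonant* if $\operatorname{dist}(\theta,q\mathbb Z)\le R$. For $N\in\mathbb N$, the *class* $E_N$ consists of the items of $E$ whose denominator divides $N$.

Let $X\subset\mathbb R$ be a finite union of compact intervals, with Lebesgue measure $x=|X|>0$. Let $\nu$ be the measure with density
$$\theta\mapsto\frac1x\Big|\int_Xe^{-2\pi i\theta y}\,dy\Big|^2 .$$
This density is at most $x$. By Plancherel's theorem, $\nu$ is a probability measure and
$$|X\cap(X+y)|=x\int\cos(2\pi y\theta)\,d\nu(\theta)\qquad(y\in\mathbb R).\tag{1}$$

**Lemma 1** *If $t>0$ and $|(X+t)\setminus X|\le\rho tx$, then $\nu\{\theta:\operatorname{dist}(\theta,t^{-1}\mathbb Z)\ge r\}\le\rho/r$ for all $r>0$.*

**Proof** Subadditivity gives $|(X+jt)\setminus X|\le\rho jtx$ for integers $j\ge0$. By (1),
$$\int(1-\cos(2\pi jt\theta))\,d\nu(\theta)\le\rho jt .$$
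Average over $0\le j<J:=\lceil1/(rt)\rceil$. The right-hand side becomes at most $\rho/(2r)$. If $\operatorname{dist}(\theta,t^{-1}\mathbb Z)\ge r$, then $|\sum_{j<J}e^{2\pi ijt\theta}|\le1/(2rt)\le J/2$. For such $\theta$, the averaged integrand is at least $1/2$. $\square$

**Lemma 2** *There is an absolute constant $K\ge1$ with the following property. Let*
$$G\ge1,\qquad R=KG^{1/4},\qquad0<\varepsilon\le\tfrac1{10},\qquad0<h\le\tfrac1{100R}.\tag{2}$$
*Suppose that $B\in\mathcal{DC}$ has sizes at most $h$ and that its distinct denominators satisfy $qq'\ge1/(G\varepsilon)$. Then there is $H\subseteq B$ with $s(H)\le0.01$ such that one of the following holds:*

*(a) $X=\Sigma(H)+[0,\varepsilon/2]$ has measure at least $3h$ in some interval of length $4h$.*

*(b) For some $\theta\in(R,K/\varepsilon]$, the items of $B\setminus H$ that are not $(\theta,R)$-resonant have total size at most $0.01\,s(B)$.*

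**Proof** Put $T=2400$ and $\beta=1/2000$. Choose $K\ge4/\beta$ with $40(T/\beta)^6\le\beta^2K^4$.

Start with $H=\emptyset$, and let $X$ be as in (a), with $x=|X|$. As long as some $a\in B\setminus H$ satisfies $|(X+a)\setminus X|\ge Tax^{5/6}$, add it to $H$. Such a step at most doubles $x$, so it increases $x^{1/6}$ by at least
$$\tfrac16(2x)^{-5/6}\,Tax^{5/6}\ge200a .$$
At the end, $200\,s(H)\le x^{1/6}\le1+s(H)$. Thus $s(H)\le0.01$.

Let $\nu$ belong to the final set $X$, and put $r:=Tx^{-1/6}/\beta$ and $Q:=2/(\beta\varepsilon)$. The stopping rule and Lemma 1 give
$$\nu\{\operatorname{dist}(\theta,q\mathbb Z)\ge r\}\le\beta\quad\text{for every item }1/q\in B\setminus H.\tag{3}$$
The set $X$ has at most $2x/\varepsilon$ components, so Lemma 1 applies with $\rho=2/\varepsilon$ to every $t>0$. It gives $\nu\{Q\le|\theta|\le1/(2t)\}\le\beta$. Letting $t\to0$, we obtain $\nu\{|\theta|\ge Q\}\le\beta$.

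*Case 1: $r\le R$ and $\nu([-R,R])\ge0.9$.* Averaging (1) over $|y|\le2h$ yields
$$\int_X\frac{|X\cap[z-2h,z+2h]|}{4h}\,dz=x\int\frac{\sin(4\pi h\theta)}{4\pi h\theta}\,d\nu(\theta)\ge x\,(0.9\cdot0.99-0.1)>\frac34x ,$$
where we used $hR\le1/100$. Hence (a) holds.

*Case 2: $r\le R$ and $\nu([-R,R])<0.9$.* The set $\Omega=\{R<|\theta|<Q\}$ has $\nu(\Omega)\ge1/20$. By (3), the total size of the non-resonant items of $B\setminus H$ has $\nu$-average at most $20\beta s(B)=0.01\,s(B)$ over $\Omega$. Resonance does not depend on the sign of $\theta$, so (b) holds.

*Case 3: $r>R$.* Now $xr^2=(T/\beta)^6r^{-4}$, and the choice of $K$ gives
$$40Gxr^2\le\beta^2.\tag{4}$$
In particular $\nu([-r,r])\le2rx\le\beta$. Hence $\Omega=\{r<|\theta|<Q\}$ has $\nu(\Omega)\ge1/2$. If $B=H$, any positive $\theta\in\Omega$ satisfies (b). Otherwise, fix an item $1/q_0\in B\setminus H$. Let $u_q(\theta)$ be the multiple of $q$ nearest to $\theta$, with ties broken downwards.

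Let $q\ne q_0$ be a denominator of $B\setminus H$, and let $g=\gcd(q,q_0)$. Consider the $\theta\in\Omega$ for which $u_q(\theta)$ and $u_{q_0}(\theta)$ are different, but both lie at distance less than $r$ from $\theta$. Their difference is a nonzero multiple of $g$ in $(-2r,2r)$, so it has at most $4r/g$ possible values. Each value determines $u_q(\theta)$ modulo $qq_0/g$. These $\theta$ therefore have Lebesgue measure at most
$$\frac{4r}g\cdot2r\Big(\frac{2Qg}{qq_0}+1\Big)\le8r^2\Big(\frac{4G}\beta+1\Big)\le\frac{40Gr^2}\beta .$$
By (4), their $\nu$-measure is at most $\beta$.

Together with (3), this shows that, for each item $1/q\in B\setminus H$, the condition
$$u_q(\theta)=u_{q_0}(\theta)\quad\text{and}\quad|u_{q_0}(\theta)-\theta|<r$$
fails on a subset of $\Omega$ of $\nu$-measure at most $3\beta$. Hence, for some $\theta\in\Omega$, it fails only for items of total size at most $6\beta s(B\setminus H)$. In particular it holds for some item, so $N:=|u_{q_0}(\theta)|$ satisfies $0<N<2Q\le K/\varepsilon$. Moreover $N\ge q_0\ge1/h>R$. Thus (b) holds with $N$ in place of $\theta$. $\square$

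**Reduction 1** *Assume (2). Suppose that $E\in\mathcal{DC}$ has sizes at most $h$, that its distinct denominators satisfy $qq'\ge1/(G\varepsilon)$, and that $s(E)\ge3/2$. If $E$ is not $\varepsilon$-tight, then there is $\theta\in(R,K/\varepsilon]$ such that the items that are not $(\theta,R)$-resonant have total size at most $0.03\,s(E)$.*

**Proof** Apply Lemma 2 to $E$ to obtain $H_1$ and $X_1$. Apply it to $E\setminus H_1$ to obtain $H_2$ and $X_2$. If (b) holds in either application, we are done.

Otherwise $|X_i\cap[u_i,u_i+4h]|\ge3h$ for some $u_1,u_2$. Let $|t-(u_1+u_2+4h)|\le h$. Then $X_1$ and $t-X_2$ each have measure at least $3h$ in a common interval of length $5h$, so they intersect. Hence
$$X_1+X_2=\Sigma(H_1\cup H_2)+[0,\varepsilon]\subseteq[0,0.12]$$
contains an interval of length $2h$.

The remaining items have sizes at most $h$ and total size at least $1.48$. Adding them one at a time gives $\Sigma(E)+[0,\varepsilon]\supseteq[0.12,1.48]$. This interval contains $1$ and $1+\varepsilon$, so $E$ is $\varepsilon$-tight, a contradiction. $\square$

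The second reduction bounds the size of one class. It rests on a statement about integers.

**Lemma 3** *Let $0<M_2\le M_1$ and $P=M_1M_2$. Let finitely many items have positive integer weights $w(a)\le M_1$, and call an item light if $w(a)\le M_2$. Suppose that the light items weigh at least $60P$ in total and that all other items have the same weight. Then there are $d\in\mathbb N$ and a set $H$ of items such that:*

*(i) the items whose weight is not divisible by $d$ weigh at most $40P$ in total;*

*(ii) all weights in $H$ are divisible by $d$, and $w(H)\le20P$;*

*(iii) every multiple of $d$ within distance $4M_1$ of $w(H)/2$ is the weight of a subset of $H$.*

**Proof** Let $d$ be the largest positive integer for which the items with $d\nmid w(a)$ weigh at most $40P(1-1/d)$. The value 1 qualifies. Every qualifying value divides a light weight, so $d$ exists and $d\le M_2$. This gives (i).

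Arrange the items with $d\mid w(a)$ in pairs of equal weight. The unpaired ones weigh at most $M_1+M_2^2/d\le2P/d$.

We now select pairs one at a time. Put $J=d\mathbb Z\cap[-4M_1,4M_1]$. If the selected pairs have item weights $v_1,v_2,\dots$, let
$$Y=J\cap\Big\{\sum_ie_iv_i:\ e_i\in\{-1,0,1\}\Big\}.$$
Select a light pair if this enlarges $Y$. If no light pair does, select a non-light pair if this enlarges $Y$. Otherwise stop. Let $H$ be the union of the selected pairs.

There are at most $8M_1/d$ selections, so the selected light pairs weigh at most $16P/d$. Since $40+2+16<60$, some light pair is never selected. Let $v$ be its item weight.

Just before a non-light pair is selected, we have $(Y\pm v)\cap J\subseteq Y$. At that moment $Y$ is the intersection of $J$ with a union of residue classes modulo $v$. The number of these classes increases from one such moment to the next and is at most $v/d$. So at most $M_2/d$ non-light pairs are selected, and $w(H)\le18P/d$. This gives (ii).

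Let $d'$ be the greatest common divisor of the item weights in the unselected pairs. It is a multiple of $d$. The items with $d'\nmid w(a)$ weigh at most
$$40P\Big(1-\frac1d\Big)+\frac{20P}d=40P\Big(1-\frac1{2d}\Big).$$
If $d'\ge2d$, this contradicts the maximality of $d$. Hence $d'=d$.

Thus every $z\in J$ is a sum of terms $\pm v'$, with repetition allowed, where each $v'$ is an item weight of an unselected pair. Order these terms as follows. While both signs are available, take a negative term if the partial sum is positive, and a positive term otherwise. After that, the partial sums move monotonically to $z$. So they all lie in $J$.

The final set $Y$ contains 0 and satisfies $(Y\pm v')\cap J\subseteq Y$ for all these $v'$. Hence $Y=J$. The subsets of $H$ have the weights $w(H)/2+\sum e_iv_i$, and $d$ divides $w(H)/2$. This gives (iii). $\square$

Below, $\tau(N)$ is the number of divisors of $N$. We use the standard bound $\tau(N)=O_\alpha(N^\alpha)$, valid for every $\alpha>0$ (Hardy and Wright 2008, Theorem 315).

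**Reduction 2** *Let $E\in\mathcal{DC}$ with $1\notin\Sigma(E)$.*

*(a) If $E\in\mathcal{DC}(p,k)$ and $60N\lambda\le1$, then $s(E_N)<1+60N\lambda$.*

*(b) If $k$ is sufficiently large, all denominators are at least $k$, and $N\le k^{9/4}$, then $s(E_N)\le4$.*

**Proof** (a) Give $a\in E_N$ the weight $Na$. Put $M_1=N/p$ and $M_2=N/k$, so that $P=N^2\lambda$. Suppose that the total weight is at least $N+60P$. The items larger than $1/k$ weigh less than $N$, so Lemma 3 applies. Its number $d$ divides some weight, and therefore divides $N$.

The items outside $H$ with weight divisible by $d$ weigh at least $N$. Since $w(H)\le20P\le N$, they contain a set $S$ whose weight is within $M_1$ of $N-w(H)/2$. By (iii), some subset of $H$ has weight $N-w(S)$. Thus $1\in\Sigma(E)$, a contradiction.

(b) For large $k$, the class has $D\le\tau(N)\le k^{1/8}$ distinct denominators. Call two of them *linked* if their greatest common divisor is at least $k^{1/4}$. Among any three, two are linked, because otherwise
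$$N\ge\operatorname{lcm}(q_1,q_2,q_3)\ge\frac{q_1q_2q_3}{\prod_{i<j}\gcd(q_i,q_j)}>k^{9/4}.$$

Choose a denominator carrying the largest total size, and form a group from it and all denominators linked to it. Do the same with the remaining denominators, if there are any. These two groups exhaust the class.

Suppose that one group has total size greater than 2, and let $q$ be its chosen denominator. The items $1/q$ have total size at least $2/D\ge k^{-1/4}$. For each other $q'$ in the group, bundle the items $1/q'$ into blocks of size $1/\gcd(q,q')$. The block sizes are multiples of $1/q$ and are at most $k^{-1/4}$. The items left over from this bundling have total size at most $Dk^{-1/4}\le1$.

Put blocks into one bin as long as they fit. Then either all blocks are used, or the free space is below $k^{-1/4}$. In both cases there are enough items $1/q$ to complete the load to exactly 1, a contradiction. $\square$

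## 4 Filling a single bin

We first treat instances with about two bins' worth of items.

**Theorem 2** *There is an absolute constant $C_1\in\mathbb N$ with the following property. If $\varepsilon:=C_1\lambda\le1/10$, then every $E\in\mathcal{DC}(p,k)$ with $s(E)\ge2-\varepsilon$ is $\varepsilon$-tight.*

**Proof** We take $C_1$ sufficiently large. All $O$-constants in this proof are absolute and independent of $C_1$. Suppose that $E$ is not $\varepsilon$-tight.

Start with all items larger than $1/k$, whose total size is below 1, and add the others one at a time. This shows that $E$ is $1/k$-tight. Hence $\varepsilon<1/k$, that is, $k\ge p>C_1$. Put $h=1/p$, so that $\varepsilon<h$. After deleting items, we may assume $|s(E)-2|\le h$.

*Step 1: integer weights.* Apply Reduction 1 with $G=1$ and $R=K$. We obtain $\theta>R$ with $\theta\lambda\le R/C_1$, such that the non-resonant items have total size at most $0.07$. The resonant items of size at most $1/k$ then have total size at least $0.9$. In particular $\theta\ge k-R\ge k/2$.

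For a resonant item $a=1/q$, let $N_a$ be the multiple of $q$ within distance $R$ of $\theta$. Then $\theta/2\le N_a\le2\theta$, and $w(a):=N_aa$ is a positive integer.

Apply Lemma 3 to the resonant items, with $M_1=2\theta/p$ and $M_2=2\theta/k$. Its hypothesis holds because $0.45\,\theta\ge240\,\theta^2\lambda$. The set $H$ and the resonant items with $d\nmid w(a)$ together have size at most $480\,\theta\lambda\le0.01$.

The remaining resonant items have total size at least $1.9$. By Reduction 2(a), they cannot all have the same value $N_a$. Their values $N_a$ are multiples of $d$ in $[\theta-R,\theta+R]$, so $d\le2R$.

Now replace $\theta$ by $\theta/d$. For the resonant items with $d\mid w(a)$, also divide $w(a)$ and $N_a$ by $d$. For every other item, let $w(a)$ be an integer nearest to $\theta a$, and put $N_a=w(a)/a$. In all cases $N_a$ is a multiple of the denominator of $a$. Define
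$$F=\theta\lambda,\qquad B=E\setminus H,\qquad B_0=\{a\in B:|N_a-\theta|\le R\},\qquad B_1=B\setminus B_0 .$$
We record the resulting situation.

- We have $F\le R/C_1$ and $\theta\ge k/(4R)\ge2R$. Hence $h=k\lambda=O(F)$.
- We have $s(H)=O(F)$, $s(B)=2+O(F)$, $s(B_0)\ge1.9$ and $s(B_1)\le0.08$.
- Every integer within distance $8\theta h$ of $w(H)/2$ is the weight of a subset of $H$.
- By Reduction 2(a), $s(E_{N'})\le1+O(F)$ for every integer $N'$ with $|N'-\theta|\le R$.

*Step 2: the range of the drift.* A *median* of $V\subseteq B$ is an integer $N'$ such that the items of $V$ with $N_a<N'$, and also those with $N_a>N'$, have total size at most $s(V)/2$. For $V\in\{B_0,B\}$, every median is within distance $R$ of $\theta$, because $s(B_0)>s(V)/2$.

Fix a median $N$ of $B$. Define the *drift* of an item by
$$\eta(a):=Na-w(a)=(N-N_a)\,a ,$$
and extend it additively to sets. Then
$$|\eta(a)|\le2Ra\quad(a\in H\cup B_0),\qquad|\eta(a)|\le\tfrac12+Rh\quad(a\in B_1).\tag{5}$$
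A fractional selection $y\in[0,1]^V$ has size $\sum y_aa$ and drift $\sum y_a\eta(a)$.

Let $V\in\{B_0,B\}$ have median $N'$. Choose $y$ of size $s(V)/2$ with $y_a=1$ if $N_a<N'$ and $y_a=0$ if $N_a>N'$. The selection $1-y$ has the same size, so $\sum(2y_a-1)a=0$. The two drifts therefore differ by
$$\sum_{a\in V}(2y_a-1)(N-N_a)\,a=\sum_{a\in V}|N'-N_a|\,a\ \ge\ s(V)-s(E_{N'})\ \ge\ s(V)-1-O(F).\tag{6}$$

For $0\le t\le s(B_0)$, let $I(t)$ be the compact interval of drifts of fractional selections from $B_0$ of size $t$. By (5), its endpoints are $2R$-Lipschitz functions of $t$. Its upper endpoint is concave and its lower endpoint is convex, so its length is concave and nonnegative. By (6), this length is at least $0.89$ at $t=s(B_0)/2$. It is therefore at least $3/4$ whenever $|t-s(B_0)/2|\le0.04$.

For $S\subseteq B_1$, put
$$I_S:=\eta(S)+I\big(s(B)/2-s(S)\big).$$
Since $s(B_1)\le0.08$, each $I_S$ has length at least $3/4$. Adding one item to $S$ moves its endpoints by at most $1/2+3Rh<3/4$, so the old and the new interval intersect. Consequently $U:=\bigcup_SI_S$ is an interval.

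The two selections in (6) for $V=B$ are integral on $B_1$, so their drifts belong to $U$. We conclude that
$$|U|\ge1-O(F).\tag{7}$$

*Step 3: hitting the target.* Let $t^*\in\{1-\varepsilon/2,\,1+\varepsilon/2\}$. By (7), some point of $U$ is within $O(F)$ of $Nt^*+\mathbb Z$. It is the drift of a set $S\subseteq B_1$ together with a fractional selection $y$ from $B_0$.

Prescribing the size and the drift imposes two linear equations on $y$. We may therefore choose a vertex $y$ with at most two fractional coordinates. Round these down. By (5) and $h=O(F)$, we obtain $V\subseteq B$ with
$$|s(V)-s(B)/2|\le2h,\qquad\operatorname{dist}(\eta(V),\,Nt^*+\mathbb Z)=O(F).$$
Since $Ns(V)=w(V)+\eta(V)$, there is an integer $z$ with
$$N\,(t^*-s(V))=z+O(F).$$

We have $|t^*-s(V)-s(H)/2|\le|t^*-s(E)/2|+2h\le3h$. By (5), every $H'\subseteq H$ satisfies $Ns(H')=w(H')+O(F)$. Using $N\le2\theta$, $F=\theta h/k$ and $k>C_1$, we get
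$$|z-w(H)/2|\le3Nh+O(F)\le8\theta h .$$
So some $H'\subseteq H$ has weight $z$, and
$$|s(V\cup H')-t^*|=O(F/N)=O(\lambda).$$
For large $C_1$, this is at most $\varepsilon/2$. Applying this to both values of $t^*$ shows that $E$ is $\varepsilon$-tight, a contradiction. $\square$

**Remark 1** The number 2 in Theorem 2 cannot be replaced by a smaller constant. Fix $0<\alpha<1$. Take $k-1$ items $1/k$ and $\lfloor(1-\alpha)(2k-1)\rfloor$ items $1/(2k-1)$, so that the total size tends to $2-\alpha$. A set $S$ with $i$ and $j$ items of the two types satisfies
$$2k\,s(S)=2i+j+\frac j{2k-1}.$$
If $s(S)\le1$, then $2i+j\le2k-1$, and hence $s(S)\le1-\alpha/(2k)$. The waste is then of order at least $1/k$.

Applying Theorem 2 to each of $n$ bins would lose $O(n\lambda)$ in total. The next result makes the losses summable.

**Theorem 3** *There is an absolute constant $n_0\ge10$ such that, for all integers $n\ge n_0$, every $E\in\mathcal{DC}(p,k)$ with $s(E)\ge n-1$ is $(nk)^{-2}$-tight.*

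**Proof** Suppose not, and put $\kappa=\max\{k,\lceil n/4\rceil\}$. Delete all items with denominator below $\kappa$. They have at most $n/4+1$ different sizes, so the remaining instance $E'$ satisfies $s(E')\ge n/2$. It is not $\varepsilon$-tight for $\varepsilon=(n\kappa)^{-2}$.

For large $n$, Reduction 1 applies to $E'$ with $G=n^2$, $R=K\sqrt n$ and $h=4/n$. The resonant items have total size at least $n/4$. Each of their denominators divides one of the at most $3R$ integers in $[\theta-R,\theta+R]$, all of which are positive. Hence there is $N\le2Kn^2\kappa^2$ with
$$s(E'_N)\ge\frac{\sqrt n}{12K}.\tag{8}$$

- If $2Kn^2\le\kappa^{1/4}$, then $N\le\kappa^{9/4}$. Reduction 2(b) gives $s(E'_N)\le4$.
- Otherwise $N\le(2Kn^2)^9$. Each denominator contributes less than 1, so $s(E'_N)\le\tau(N)=O(n^{1/4})$.

Both alternatives contradict (8) for large $n$. $\square$

## 5 A transfer to the CSP and the SSP: matching bounds for the gap

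**Proof of Theorem 1, part 1** Put $C=C_1n_0+1$. If $C\lambda\ge1$, the claim follows from $\Delta(E)<2$. So let $C\lambda<1$, which implies $C_1\lambda\le1/10$. Define
$$\varepsilon_n=\begin{cases}C_1\lambda,&2\le n<n_0,\\ \lambda/n^2,&n\ge n_0,\end{cases}\qquad\delta_n=\sum_{j=2}^n\varepsilon_j\le C\lambda<1 ,$$
with $\delta_1=0$. Note that $(nk)^{-2}\le\lambda/n^2$. By Theorems 2 and 3, for $n\ge2$ every $E\in\mathcal{DC}(p,k)$ with $s(E)\ge n-\delta_n$ is $\varepsilon_n$-tight.

*The CSP case.* We show by induction that $E$ fits into $n$ bins whenever $s(E)\le n-\delta_n$. This is clear for $n=1$.

For $n\ge2$, add unit fractions of size at most $1/k$ until $s(E)=n-\delta_n$. This is possible because the deficit is rational. By tightness, we can pack one bin with a load in $[1-\varepsilon_n,1]$. The remaining items have total size at most $n-1-\delta_{n-1}$, so they fit into $n-1$ bins.

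With $n=\lceil s(E)+C\lambda\rceil$, we obtain $\Delta^{CSP}(E)\le n-s(E)<1+C\lambda$.

*The SSP case.* We show by induction that $E$ covers $n$ bins whenever $s(E)\ge n+\delta_n$. Again $n=1$ is clear.

For $n\ge2$, cover one bin with a load in $[1,1+\varepsilon_n]$. The remaining items have total size at least $n-1+\delta_{n-1}$, so they cover $n-1$ bins.

Thus the optimal value is at least $\lfloor s(E)-C\lambda\rfloor$, and $\Delta^{SSP}(E)<1+C\lambda$. $\square$

For the lower bound we use instances with three item types. They parametrize the familiar examples with gaps $31/30$, $137/132$ and $43/42$, and we claim no novelty for this type of construction; compare Nica (1994) and Guo (2008).

**Proof of Theorem 1, part 2** Choose $q\equiv1\pmod p$ with $k\le q<k+p$, and put $N=pq$. Then $q>p$ and $N<2pk$. Let $E^\pm\in\mathcal{DC}(p,k)$ consist of
$$p-1\text{ items }\frac1p,\qquad q-1\text{ items }\frac1q,\qquad p+q\pm1\text{ items }\frac1{N\pm1}.$$
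Its total size is
$$s(E^\pm)=2\pm\frac{N-p-q}{N(N\pm1)}.$$
Give the three types the weights $q$, $p$ and $1$, so that the total weight is $2N\pm1$. For the first two types, the weight is exactly $N$ times the size. Since $\gcd(p,q)=1$, no set of items of these two types has weight $N$.

- In $E^-$, the third type has size greater than $1/N$. Every set of size at most 1 therefore weighs at most $N-1$, and at least three bins are needed.
- In $E^+$, the third type has size less than $1/N$. Every set of size at least 1 therefore weighs at least $N+1$, and at most one bin can be covered.

Consequently
$$\Delta^{CSP}(E^-)\ge1+\frac{N-p-q}{N(N-1)},\qquad\Delta^{SSP}(E^+)\ge1+\frac{N-p-q}{N(N+1)}.\tag{9}$$
The expression $7(N-p-q)-(N+1)=6pq-7p-7q-1$ vanishes at $(p,q)=(2,3)$ and increases in both variables for $p,q\ge2$. So both gaps are at least $1+1/(7N)>1+1/(14pk)$. $\square$

## 6 Conclusions

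For divisible instances whose two largest sizes are at most $1/p$ and $1/k$, where $2\le p\le k$, the worst-case gap of both the CSP and the SSP is $1+\Theta(1/(pk))$. This order is attained with three item types and an LP value close to 2. Further item types and further bins can increase the excess over 1 by at most a constant factor.

The best constant remains open. Taking $p=k\to\infty$ in (9) shows that $C\ge1$ is necessary in Theorem 1. We know of no divisible instance with at least two sizes that violates $\Delta(E)\le1+l_1l_2$, and it would be interesting to decide whether this inequality always holds.

## References

Chen Y-G (2006) On a conjecture of Erdős, Graham and Spencer. J Number Theory 119:307–314

Croot ES (2003) On a coloring conjecture about unit fractions. Ann Math 157:545–556

Doron-Arad I (2026) Additive $\Omega(\log^*OPT)$ gap for bin packing with three items per bin. arXiv:2611.09447

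Erdős P, Heilbronn H (1964) On the addition of residue classes mod $p$. Acta Arith 9:149–159

Fang J-H, Chen Y-G (2008) On a conjecture of Erdős, Graham and Spencer, II. Discrete Appl Math 156:2950–2958

Galil Z, Margalit O (1991) An almost linear-time algorithm for the dense subset-sum problem. SIAM J Comput 20:1157–1189

Gilmore PC, Gomory RE (1961) A linear programming approach to the cutting-stock problem. Oper Res 9:849–859

Guo S (2008) A counterexample to a conjecture of Erdős, Graham and Spencer. Electron J Comb 15:N43

Hardy GH, Wright EM (2008) An introduction to the theory of numbers, 6th edn. Oxford University Press, Oxford

Korsky S (2026) Approximating 1 by sums of unit fractions. arXiv:2607.04157

Lev VF (1998) On consecutive subset sums. Discrete Math 187:151–160

Marcotte O (1983) Topics in combinatorial packing and covering. Technical report 568, Cornell University

Martinovic J (2022) A note on the integrality gap of cutting and skiving stock instances. 4OR 20:85–104

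Martinovic J, Scheithauer G (2016) Integer rounding and modified integer rounding for the skiving stock problem. Discrete Optim 21:118–130

Nica V (1994) A general counterexample to the integer round-up property. Working paper, Academy of Economic Studies, Bucharest

OpenAI (2026) Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math

Sándor C (1997) On a problem of Erdős. J Number Theory 63:203–210

Zak EJ (2003) The skiving stock problem as a counterpart of the cutting stock problem. Int Trans Oper Res 10:637–650

Zhang Z, Yuan P (2013) A note on a conjecture of Erdős, Graham, and Spencer. Integers 13:A76
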